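# Infinite divisibility of Tree Pólya Splitting distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tree Pólya Splitting distribution shares a random total among $J$ categories along a partition tree. The usual total is negative binomial, which is infinitely divisible. We ask whether this property survives the splitting. For every tree of Dirichlet-multinomial splits it does, provided that the shape parameter $\alpha$ of the total is small. When the split parameters lie in a fixed compact range, $\alpha\le e^{-\kappa J}$ suffices. For a single split we find the threshold up to a polynomial factor; it is $(e/4)^J$ for uniform shares. Above the threshold exactly one value of $\alpha$ remains, the one that makes the counts independent. When multinomial splits are also allowed, we characterize the trees for which every choice of split parameters admits an infinitely divisible model.

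## Introduction

Counts are often collected over an area or a period whose size is arbitrary. If disjoint subplots of equal size contribute independent and identically distributed counts, the abundance vector of the whole plot must be infinitely divisible. The same property is needed to describe a community by Poisson clusters, or to use a distribution as the stationary law of the thinning autoregression of Al-Osh and Alzaid (1987) at every level of autocorrelation.

Jones and Marchand (2019) and Peyhardi et al. (2021) build multivariate counts by splitting a random total. Valiquette et al. (2024) iterate the splits along a tree, and Moudjieu et al. (2026) add zero inflation and covariates. The main example of Jones and Marchand, and the running example and application of Valiquette et al., all have a negative binomial total. This total is infinitely divisible, and we ask when the vector obtained by splitting it is infinitely divisible too. To our knowledge, the question has not been studied.

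Three lines of work are close to it. First, a gamma variable of shape $\alpha$ multiplied by any independent nonnegative scalar is infinitely divisible when $\alpha\le1$ (Goldie, 1967; Steutel, 1967), and even when $\alpha\le2$ (Kristiansen, 1994). This covers the univariate marginals of our models for $\alpha\le 2$, but not their joint law. Second, Griffiths and Milne (1987) and Bernardoff (2003, 2006) treat multivariate negative binomial and gamma laws whose transforms are powers of a polynomial. The transforms met here are hypergeometric, and $\alpha$ is not a convolution exponent. Third, our question turns out to be equivalent to asking whether the random proportions have the law of the mean of a Dirichlet process with total mass $\alpha$ (Cifarelli and Regazzini, 1990; Lijoi and Regazzini, 2004). Letac and Piccioni (2014, Section 2) list explicit instances. A Dirichlet law is such a mean when $\alpha$ is the sum of its parameters, and $\mathrm{Beta}(\theta,\theta)$ is one when $\alpha=\theta-1/2>0$. We obtain a whole interval of values of $\alpha$ for every Dirichlet-tree law (Dennis, 1991), in every dimension. For Dirichlet laws we also find the exact exponential order of its length.

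Section 1 fixes notation and gives equivalent forms of the question. Section 2 states the threshold for a single split, and Section 3 treats general trees. The proofs are collected in the Appendix.

## 1. Splitting a negative binomial total

### 1.1. Definitions and notations

Let $J\ge2$ and $\Omega=\{1,\dots,J\}$. A partition tree $\mathfrak T$ has root $\Omega$ and leaves $\{1\},\dots,\{J\}$. Each internal node $A\in\mathfrak I$ is partitioned by its set $\mathfrak C_A$ of $J_A\ge2$ children. A node $C\ne\Omega$ has a parent $\mathscr P(C)$, a cardinality $\#C$ and a parameter $\theta_C>0$. We put $t_A=\sum_{C\in\mathfrak C_A}\theta_C$.

For a vector $y$, we write $y_A=\sum_{j\in A}y_j$, $|y|=y_\Omega$, $y!=\prod_j y_j!$ and $s^y=\prod_j s_j^{y_j}$. The unit vectors are $e_j$, the rising factorial is $(x)_n$, and $*$ denotes convolution.

Each internal node carries a Dirichlet-multinomial or a multinomial split. Hypergeometric splits require a bounded total and do not occur here. Let $(B_C)_{C\in\mathfrak C_A}$ be Dirichlet with parameters $(\theta_C)$ in the first case, and equal to $(\theta_C/t_A)$ in the second, independently over $A$. Define
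$$D_j=\prod_{C\ni j,\ C\neq\Omega}B_C,\qquad m(y)=\mathrm E[D^y].$$
The Tree Pólya Splitting distribution with total $\mathcal{NB}(\alpha,p)$, where $\alpha>0$ and $0<p<1$, is
$$\mathbb P(Y=y)=(1-p)^\alpha p^{|y|}a(y),\qquad a(y)=\frac{(\alpha)_{|y|}\,m(y)}{y!}.$$
Equivalently, let $X=GD$, where $G$ is a standard gamma variable of shape $\alpha$ independent of $D$. Given $X$, the $Y_j$ are independent Poisson variables with means $pX_j/(1-p)$. We define $F$ and $\lambda$ by
$$F(s)=\sum_y a(y)s^y=\mathrm E\big[(1-\langle s,D\rangle)^{-\alpha}\big],\qquad \log F(s)=\sum_{y}\lambda(y)s^y .$$
Then $\lambda(0)=0$. Taking all $s_j$ equal gives
$$\sum_{|y|=n}\lambda(y)=\frac\alpha n,\qquad n\ge1. \tag{1}$$

In quantitative statements, all $\theta_C$ lie in $[1/b,b]$ for some $b\ge2$. The constants $K$ and $\kappa$, and those implied by $O(\cdot)$, depend only on $b$ and may change from line to line.

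### 1.2. Equivalent forms of the question

Let $\gamma\circ Y$ denote binomial thinning, in which each individual is kept independently with probability $\gamma$. The following proposition combines standard arguments.

**Proposition 1.** *For a fixed tree, split parameters and $\alpha$, the following are equivalent.*

1. *$Y$ is infinitely divisible for one value of $p$.*
2. *$Y$ is infinitely divisible for every $p$.*
3. *$\lambda(y)\ge0$ for every $y$.*
4. *For a given $p$ and every $\gamma\in(0,1)$, $Y$ has the law of $\gamma\circ Y$ plus an independent vector in $\mathbb N^J$.*
5. *$X$ is infinitely divisible.*
6. *$\log F(s)=-\alpha\int\log(1-\langle s,u\rangle)\,\sigma(du)$ for some probability $\sigma$ on the unit simplex.*

Statement 4 is discrete self-decomposability (Steutel and van Harn, 1979). It says that $Y$ is the stationary law of a thinning autoregression for every $\gamma$. Statement 6 describes $Y$ as a Poisson number of clusters, each with a logarithmic size and its own proportions drawn from $\sigma$. By the Cifarelli–Regazzini identity, it also says that $D$ has the law of the mean of a Dirichlet process with parameter $\alpha\sigma$. All the results below therefore apply to these properties as well.

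## 2. Pólya Splitting distributions

In this section the root is the only internal node. Its split is Dirichlet-multinomial with parameters $\theta_1,\dots,\theta_J$, whose sum is $t$. The counts are negatively correlated if $\alpha>t$, independent negative binomial if $\alpha=t$, and positively correlated if $\alpha<t$ (Peyhardi et al., 2021). Covariances thus exclude infinite divisibility only for $\alpha>t$. In fact, the independent model is isolated as soon as $J\ge3$.

**Proposition 2.** *If $Y$ is infinitely divisible, then $\alpha=t$ or $\alpha\le t/(J-1)$.*

For large $J$ the true bound is much smaller. Define
$$R(\theta)=\Big(\frac{4\theta}{e}\Big)^{\theta}\frac{\Gamma(\theta)}{\Gamma(2\theta)},\qquad \mathcal R=\prod_{j=1}^JR(\theta_j).$$
If $\mu$ is the remainder in Stirling's formula for $\log\Gamma$, then $R(\theta)=\sqrt2\,e^{\mu(\theta)-\mu(2\theta)}$. Since $\mu$ is decreasing, $\mathcal R\ge2^{J/2}$.

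**Theorem 3.** *There is $\kappa=\kappa(b)$ such that, for all $J\ge2$ and $\theta\in[1/b,b]^J$:*

- *$Y$ is infinitely divisible if $\alpha\le J^{-\kappa}/\mathcal R$ or $\alpha=t$;*
- *$Y$ is not infinitely divisible if $\alpha> J^{\kappa}/\mathcal R$ and $\alpha\ne t$.*

In particular, the Goldie–Steutel theorem has no dimension-free analogue, even for Dirichlet proportions.

**Example.** Let all $\theta_j=1$, so that the total is shared uniformly. Then $R(1)=4/e$, the threshold is $(e/4)^J$ up to a polynomial factor, and the isolated value is $\alpha=J$.

For $J=3$ and $\alpha=3/2$, the Hermite–Genocchi formula for the second divided difference of the square root gives
$$F(s)=\prod_{i<j}\frac{2}{\sqrt{1-s_i}+\sqrt{1-s_j}} .$$
Each factor has the form $1/(1-f)$, where $f(0)=0$ and $f$ has nonnegative coefficients. This model is therefore infinitely divisible, and the bound of Proposition 2 is attained. The property fails for $3/2<\alpha<3$ and returns at $\alpha=3$.

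## 3. Tree Pólya Splitting distributions

### 3.1. Dirichlet-multinomial splits

Suppose that every split is Dirichlet-multinomial, so that
$$m(y)=\prod_{C\ne\Omega}(\theta_C)_{y_C}\Big/\prod_{A\in\mathfrak I}(t_A)_{y_A}. \tag{2}$$
Each coefficient $\lambda(y)$, $y\neq0$, is positive for small $\alpha$. The difficulty is to find one range of $\alpha$ that works for all $y$. We reduce this to a convolution inequality that does not involve $\alpha$.

Let $\nu$ be the image of $r^{-1}dr\otimes\mathbb P(D\in du)$ under $(r,u)\mapsto ru\in(0,\infty)^J$. Let $\Lambda(\theta)$ be the least constant such that, as measures,
$$(x_i\nu)*(x_j\nu)\le\Lambda(\theta)\,x_ix_j\nu\qquad\text{for all }i,j\in\Omega. \tag{3}$$
Comparing a weight with its own convolution is a classical way to control analytic functions of a distribution (Chover et al., 1973). Here $\nu$ has infinite mass, which is why the factors $x_i$ and $x_j$ are needed. Put
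$$\eta=\frac1{2bJ^3},\qquad\theta'_C=\theta_C-\eta\,\#C,\qquad\Delta=\max_j\prod_{A\in\mathfrak I,\ A\ni j}(bJ_A).$$
The modified parameters $\theta'_C$ lie in $[1/(2b),b]$.

**Proposition 4.** *There is $K=K(b)$ such that $Y$ is infinitely divisible whenever*
$$K J^3\Delta^3\big(1+\Lambda(\theta')\big)\,\alpha\le1 .$$

**Proposition 5.** *For every tree, $\Lambda(\theta)\le K^J$. For a single split, $\Lambda(\theta)\le KJ^2\mathcal R$.*

Together these give the general result.

**Theorem 6.** *For every tree of Dirichlet-multinomial splits and all split parameters, $Y$ is infinitely divisible for all sufficiently small $\alpha$. If the parameters lie in $[1/b,b]$, it suffices that $\alpha\le e^{-\kappa J}$, where $\kappa=\kappa(b)$ does not depend on the tree.*

Theorem 3 shows that the exponential order cannot be improved uniformly over trees. Moreover, taking subsums preserves infinite divisibility. The necessary conditions of Section 2 therefore apply to the root split of any such tree.

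### 3.2. Multinomial splits

A single multinomial split always preserves infinite divisibility. Placed above two Dirichlet-multinomial splits, however, it can rule out every value of $\alpha$. Call a node *random* if it, or one of its descendants, carries a Dirichlet-multinomial split.

**Theorem 7.** *Fix a tree and the type of each split.*

1. *If no multinomial node has two random children, then for all split parameters $Y$ is infinitely divisible for all sufficiently small $\alpha$.*
2. *Otherwise, there are a multinomial node $A$ and Dirichlet-multinomial nodes $S_1,S_2$, contained in distinct children of $A$ and joined to $A$ through multinomial nodes only. If $t_{S_1}+t_{S_2}<1$, then $Y$ is not infinitely divisible for any $\alpha>0$.*

**Example.** The running example of Valiquette et al. (2024) has a multinomial root with two Dirichlet-multinomial children, $\{1,2\}$ and $\{4,\dots,10\}$. In their notation, it is never infinitely divisible when
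$$\theta_1+\theta_2+\theta_{4,5}+\theta_{6,7}+\theta_{8,9,10}<1,$$
although all its covariances are positive for small $\alpha$. The two trees displayed in their Trichoptera analysis fall under the first case. For their single Dirichlet-multinomial split, with $J=17$ and estimated shape $\alpha=0.478$, Proposition 2 requires $t=0.478$ or $t\ge7.648$.

## Discussion and perspectives

With many species, a negative binomial total split by a Dirichlet-multinomial is rarely a sum of independent contributions from arbitrarily small subplots. For split parameters in a fixed compact range, either the species must be independent or the shape of the total must be exponentially small. Neither the covariances nor the univariate marginals reveal this restriction.

Several questions remain. We have not computed the constants, so Theorem 3 does not decide particular models of moderate dimension. For a single split, we do not know whether the admissible values of $\alpha$ other than $t$ form an interval. We have found the exact exponential rate only for a single split. Finally, in the second case of Theorem 7, we have not treated parameters for which every pair $S_1,S_2$ has $t_{S_1}+t_{S_2}\ge1$.

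## Appendix - Proofs

### Proof of Proposition 1

Assume 1. A convolution root of $Y$ is nonnegative and has an atom at $0$, so it is supported on $\mathbb N^J$. Hence $F^{1/r}$ has nonnegative coefficients for every integer $r\ge1$. Since $r(F^{1/r}-1)\to\log F$ coefficientwise, 3 follows.

Under 3, equation (1) shows that the probability generating function of $Y$ is $\exp\sum_y\lambda(y)p^{|y|}(s^y-1)$. This is compound Poisson, which gives 2 and hence 1.

As $p\to1$, $(1-p)Y$ converges in law to $X$, so 2 implies 5. Conversely, the convolution roots of $X$ are nonnegative, and their Poisson mixtures are convolution roots of $Y$.

Thinning replaces $p$ by $p'$, where $p'/(1-p')=\gamma p/(1-p)$. Thus 4 says that $F(ps)/F(p's)$ has nonnegative coefficients for all $0<p'<p$. This follows from 3, and it implies 3 by differentiation at $p'=p$.

Clearly 6 implies 3. Under 3, set $q(0)=1$ and $q(y)=y!\,\lambda(y)/(\alpha(|y|-1)!)$ for $y\ne0$. The identity $\sum_j(1-s_j)\partial_j\log F=\alpha$ reads $q(y)=\sum_jq(y+e_j)$. So $q$ defines an exchangeable sequence with values in $\Omega$. By de Finetti's theorem, $q(y)=\int u^y\sigma(du)$ for some probability $\sigma$, which is 6. ∎

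### Proof of Proposition 2

For a single split,
$$a(y)=g(|y|)\prod_j\frac{(\theta_j)_{y_j}}{y_j!},\qquad g(x)=\frac{\Gamma(\alpha+x)\Gamma(t)}{\Gamma(\alpha)\Gamma(t+x)}. \tag{4}$$
Modulo $s_1^2,\dots,s_J^2$, we have $F(s)=f(\langle\theta,s\rangle)$ with $f(z)={}_1F_1(\alpha;t;z)$. Put $\beta=\alpha/t$ and write $f'/f=\beta\sum_kv_kz^k$, so that $v_0=1$. For $k\le J-1$,
$$\lambda(e_1+\dots+e_{k+1})=\beta\,k!\,v_k\,\theta_1\cdots\theta_{k+1}.$$
Hence $v_0,\dots,v_{J-1}\ge0$. Kummer's equation $zf''+(t-z)f'=\alpha f$ gives
$$(t+k)v_k=v_{k-1}-\beta\sum_{i=0}^{k-1}v_iv_{k-1-i},\qquad k\ge1.$$
The case $k=1$ shows that $\beta\le1$, which settles $J=2$.

Suppose that $J\ge3$ and $\beta<1$, so that $v_1>0$. If the first zero of $(v_k)$ occurred at some $2\le k\le J-2$, then $(t+k+1)v_{k+1}\le-\beta v_1v_{k-1}<0$. Thus $v_0,\dots,v_{J-2}>0$. For $1\le k\le J-1$ put
$$S_k=\sum_{i=0}^{k-1}\frac{v_iv_{k-1-i}}{v_{k-1}},\qquad r_k=\frac{v_k}{v_{k-1}}=\frac{1-\beta S_k}{t+k}\ge0 .$$
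Suppose that $r_1\ge\dots\ge r_k$, with $k\le J-2$. Passing from $S_k$ to $S_{k+1}$ multiplies the term of index $i$ by $r_{k-i}/r_k\ge1$ and adds a term equal to $1$. So $S_{k+1}\ge S_k+1$ and $r_{k+1}\le r_k$. Since $S_1=1$, induction gives $S_{J-1}\ge J-1$. Now $r_{J-1}\ge0$ yields $\beta\le1/(J-1)$. ∎

### Proof of Theorem 3

*Sufficiency.* For $\alpha=t$, the counts are independent negative binomial variables. For small $\alpha$ we use Propositions 4 and 5, which are proved below. Here $\Delta=bJ$. Since $\log R$ is Lipschitz on $[1/(2b),b]$, we have $\prod_j R(\theta_j-\eta)\le K\mathcal R$. Hence $KJ^8\mathcal R\,\alpha\le1$ suffices, and $K$ is absorbed by a power of $J\ge2$.

*Necessity.* Suppose that $\lambda\ge0$ and $\alpha\ne t$. Proposition 2 gives $\alpha<t$ and $\alpha\le2b$. We may therefore assume that $J$ is large in terms of $b$. We estimate $(a*a)(y)/a(y)$ in two ways, at the point $y_j=\lceil v\theta_j\rceil$, where $1\le v\le J$. Write $n=|y|=vt\,(1+O(1/v))$.

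The function $g$ in (4) is the moment function of $\mathrm{Beta}(\alpha,t-\alpha)$, so it is log-convex. By the Chu–Vandermonde identity,
$$(a*a)(y)\ge g(n/2)^2\prod_j\frac{(2\theta_j)_{y_j}}{y_j!}.$$
For $c\in\{1,2\}$, Stirling's formula gives
$$\log g(n/c)=\log\alpha+t\log\frac{c}{ev}+O\Big(\frac Jv+\log J\Big),$$
$$\log\frac{(c\theta_j)_{y_j}}{y_j!}=(c\theta_j-1)\log(v\theta_j)-\log\Gamma(c\theta_j)+O(1/v).$$
Consequently,
$$\frac{(a*a)(y)}{a(y)}\ge\alpha\mathcal R\,e^{-O(J/v+\log J)},\qquad a(y)\ge\alpha\, v^{-J}e^{-O(J)}. \tag{5}$$

On the other hand, $a=\sum_r\lambda^{*r}/r!$ and $a*a=\sum_r2^r\lambda^{*r}/r!$, and all terms are nonnegative. Let $z=2\alpha\sum_{k\le n}1/k=O(\alpha\log J)$. By (1), $2^r\lambda^{*r}(y)\le z^r$. For every integer $M\ge1$ it follows that
$$(a*a)(y)\le2^Ma(y)+ze^z\frac{z^M}{M!}.$$
Since $ze^z\le\alpha J^{O(1)}$, comparison with (5) gives
$$\alpha\mathcal R\le e^{O(J/v+\log J)}\Big(2^M+\frac{z^M}{M!}\,v^Je^{O(J)}\Big). \tag{6}$$

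First take $v=\log J$ and $M=\lceil J/\sqrt{\log J}\,\rceil$. Then $z^M/M!\le\exp(-(1+o(1))J\sqrt{\log J})$, so (6) gives $\alpha\mathcal R\le e^{o(J)}$. As $\mathcal R\ge2^{J/2}$, we obtain $z\le e^{-J/4}$ for large $J$, whatever the choice of $v\le J$.

Now take $v=J$ and $M=\lceil8\log J\rceil$. The second term in the parentheses of (6) is at most $1$ for large $J$. Hence $\alpha\mathcal R\le J^{O(1)}$. ∎

### Proof of Proposition 4

For $y\neq0$ let
$$\omega(y)=\frac{(|y|-1)!\,m(y)}{y!},\qquad\rho(y)=\frac{\lambda(y)}{\alpha\,\omega(y)},$$
and set $\omega(0)=0$, $\rho(0)=1$. For $y\ne0$, $a(y)$ is a polynomial in $\alpha$ whose lowest term is $\alpha\omega(y)$, and the same is then true of $\lambda(y)$. So $\rho(y)$ is a polynomial in $\alpha$, equal to $1$ at $\alpha=0$. Also $\rho(e_j)=1$, and by (1),
$$\sum_{|y|=n}n\,\omega(y)=\sum_{|y|=n}n\,\omega(y)\rho(y)=1,\qquad n\ge1. \tag{7}$$

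Fix $N\ge1$. Say that $H(\delta)$ holds if $\rho>0$ on $\{|y|\le N\}$ and
$$\Big|\log\frac{\rho(y)}{\rho(z)}\Big|\le\delta\Big(1+\Big|\log\frac{1+y_j}{1+z_j}\Big|\Big)$$
whenever two points $y,z$ of this set differ in a single coordinate $j$. We will show that **$H(\eta)$ implies $H(\eta/2)$** for every $\alpha$ in the stated range $(0,\alpha_0]$, which does not depend on $N$.

This suffices. The set of $\alpha\in[0,\alpha_0]$ satisfying $H(\eta)$ contains $0$, where $H(\eta/2)$ also holds. It is closed, because $H(\eta)$ and $\rho(0)=1$ bound $\rho$ away from zero. It is open by the implication and continuity. It is therefore the whole interval. Since $N$ is arbitrary, $\lambda\ge0$.

*Step 1: two properties of $\omega$.* Let $\pi_x(y)=e^{-|x|}x^y/y!$, extended by zero outside $\mathbb N^J$. Then $\omega(y)=\int\pi_x(y)\,\nu(dx)$ for $y\ne0$, and $y_i\omega(y)=\int\pi_x(y-e_i)\,x_i\nu(dx)$ for all $y$. Since $\pi_x*\pi_{x'}=\pi_{x+x'}$, inequality (3) gives
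$$\big((y_i\omega)*(y_j\omega)\big)(y)\le\Lambda(\theta)\int\pi_x(y-e_i-e_j)\,x_ix_j\,\nu(dx)\le\Lambda(\theta)\,y_iy_j\,\omega(y). \tag{8}$$

Let $\omega'$ be the sequence $\omega$ for the parameters $\theta'$, and put
$$L(y)=\sum_{l=1}^J\log\frac{1+|y|}{1+y_l}.$$
For $x\in[1/b,bJ]$ and $0\le\delta\le1/(2b)$, uniformly in $n\ge0$,
$$\log\frac{(x-\delta)_n}{(x)_n}=-\int_{x-\delta}^x\sum_{r=0}^{n-1}\frac{dw}{w+r}=-\delta\big(\log(1+n)+O(\log J)\big).$$
Apply this to each factor of (2), noting that $t'_A=t_A-\eta\,\#A$. The main terms cancel at all internal nodes other than the root. Since $\sum_C\#C\le J^2$, the total error is $O(\eta J^2\log J)=O(1)$. Therefore
$$\omega'(y)=\omega(y)\,e^{\eta L(y)+O(1)}. \tag{9}$$

*Step 2: a convolution inequality for $\lambda$.* Assume $H(\eta)$. From now on, all points have sum at most $N$. We can move from $y$ to $z$ through their coordinatewise minimum, changing each coordinate at most once. This gives
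$$\Big|\log\frac{\rho(y)}{\rho(z)}\Big|\le\eta J+\eta\sum_l\Big|\log\frac{1+y_l}{1+z_l}\Big|. \tag{10}$$
If $|y|=|z|=n\ge1$, the last sum is at most $L(y)+L(z)$. Let $Z$ have the distribution $n\omega$ on $\{|z|=n\}$. By (9), and (7) for $\omega'$, we have $\mathrm E[e^{\eta L(Z)}]\le K$. Then (7), (10) and Jensen's inequality give
$$1=\mathrm E[\rho(Z)]\ge\rho(y)\,e^{-\eta J-\eta L(y)}/K,$$
so that $\rho(y)\le Ke^{\eta L(y)}$.

Now let $y=k+k'$ with $|k|\ge|k'|\ge1$. Then
$$\sum_l\log\frac{1+y_l}{1+k_l}\le L(k)-L(y)+J\log2.$$
Using (10) for $\rho(k)/\rho(y)$, and the preceding bound for $\rho(k')$, we get
$$\rho(k)\rho(k')\le K\rho(y)\,e^{\eta(L(k)+L(k')-L(y))}.$$
This inequality is symmetric in $k$ and $k'$. Together with (9), and (8) for $\theta'$, it yields
$$(y_i\lambda)*(y_j\lambda)\le K\alpha^2\rho\,e^{-\eta L}\big[(y_i\omega')*(y_j\omega')\big]\le K\alpha\Lambda(\theta')\,y_iy_j\lambda .$$
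Put $\varepsilon=K\alpha(1+\Lambda(\theta'))$, with this last $K$ taken at least $1$. Summing over $i\in A$ and $j\in A'$ gives, for all nodes $A$ and $A'$,
$$(y_A\lambda)*(y_{A'}\lambda)\le\varepsilon\,y_Ay_{A'}\lambda. \tag{11}$$
Set $\zeta=10\Delta^3\varepsilon$. We choose the constant in the proposition so that $\zeta\le\eta/48$.

*Step 3: division by $F$.* For a polynomial $Q(y)$, define the sequence $Q^\sharp$ by $Q^\sharp*a=Qa$. The map $Q\mapsto Q^\sharp$ is linear, and $1^\sharp$ is the unit mass at $0$. From $y_Aa=(y_A\lambda)*a$ we obtain
$$(y_A)^\sharp=y_A\lambda,\qquad(y_AQ)^\sharp=y_AQ^\sharp+(y_A\lambda)*Q^\sharp .$$
Let $Q=y_{A'}Q_1$ be a product of $r\ge1$ subsums. Since $Q_1$ is nondecreasing, (11) gives $(y_A\lambda)*(Q\lambda)\le\varepsilon y_AQ\lambda$. By induction on $r$,
$$Q\lambda\le Q^\sharp\le(1+\varepsilon)^{r-1}Q\lambda. \tag{12}$$

*Step 4: a recurrence for $\rho$.* Fix $j$, and let $\{j\}=A_0\subset A_1\subset\dots\subset A_d=\Omega$ be its path to the root. With the convention $\theta_\Omega=\alpha$, put
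$$U=y_j\prod_{r=1}^d(t_{A_r}-1+y_{A_r}),\qquad V=\prod_{r=0}^d(\theta_{A_r}+y_{A_r}),\qquad M=\prod_{r=0}^dy_{A_r}.$$
By (2), $(Ua)(y+e_j)=(Va)(y)$. Also $U$ vanishes when $y_j=0$. Hence the generating function of $Ua$ is $s_j$ times that of $Va$. Dividing by $F$ gives $U^\sharp(y+e_j)=V^\sharp(y)$.

Write $\Phi_P=P^\sharp/(P\lambda)$ wherever the denominator is nonzero. Taking the quotient of the two recurrences, and using $\lambda/a=\rho\,\alpha(|y|-1)!/(\alpha)_{|y|}$, we find
$$(\Phi_U\rho)(y+e_j)=\Big(1+\frac\alpha{|y|}\Big)(\Phi_V\rho)(y),\qquad1\le|y|<N. \tag{13}$$

*Step 5: cancellation of the leading errors.* The polynomials $U$ and $V$ have the same leading part $M$. We use this to show that $\Phi_U-\Phi_V$ decays like $1/y_j$.

Let $\xi=(1+\varepsilon)^d-1$. Since $d\le\Delta$ and $\Delta\varepsilon\le1$, we have $\alpha\le\xi\le2\Delta\varepsilon\le\zeta$. Expand $P\in\{U,V\}$ as a combination of subproducts of $M$. The absolute values of the coefficients sum to at most $2\Delta$, and the constant term lies in $[0,\alpha\Delta]$.

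Suppose that $y_j\ge1$. Then $P\ge M/\Delta$, and every proper subproduct of $M$ is at most $M/y_j$. By (12), $0\le\Phi_M-1\le\xi$, and
$$|P-M|\le\frac{2\Delta M}{y_j},\qquad\big|(P^\sharp-P\lambda)-(M^\sharp-M\lambda)\big|\le\frac{3\Delta\xi M\lambda}{y_j}.$$
It follows that
$$|\Phi_P-\Phi_M|\le\xi\Big|\frac MP-1\Big|+\frac{3\Delta\xi M}{y_jP}\le\frac{5\Delta^2\xi}{y_j}\le\frac\zeta{y_j}.$$
As $\zeta\le1/4$, we obtain $|\log\Phi_U|\le4\zeta$ and $|\log(\Phi_V/\Phi_U)|\le4\zeta/y_j$. By (13), $\log(\Phi_U\rho)$ changes by at most $5\zeta/y_j$ between $y$ and $y+e_j$. If $y$ and $z$ differ only in coordinate $j$ and $1\le y_j<z_j$, summation gives
$$\Big|\log\frac{\rho(z)}{\rho(y)}\Big|\le8\zeta+5\zeta\Big(2+\log\frac{1+z_j}{1+y_j}\Big).$$

It remains to treat the step from $y_j=0$ to $y_j=1$. If $y=0$, then $\rho$ does not change. If $y\neq0$, the coefficients of $V$ are nonnegative, so (12) gives
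$$\frac{|y|}{\alpha+|y|}\le1-\frac{V(0)}{V(y)}\le\Phi_V(y)\le1+\xi .$$
By (13), $\log\rho$ then changes by at most $4\zeta+\alpha+\xi\le6\zeta$. Altogether $H(24\zeta)$ holds, and $24\zeta\le\eta/2$. ∎

### Proof of Proposition 5

Changing variables node by node shows that $\nu$ has density
$$c_\theta\prod_{C\ne\Omega}\Big(\frac{x_C}{x_{\mathscr P(C)}}\Big)^{\theta_C}\prod_k\frac1{x_k},\qquad c_\theta=\frac{\prod_{A\in\mathfrak I}\Gamma(t_A)}{\prod_{C\ne\Omega}\Gamma(\theta_C)}.$$
Fix $x\in(0,\infty)^J$ and $i,j$. Write $x=x'+x''$ with $x'_k=v_kx_k$, and put $H_A=x'_Ax''_A/x_A$ for each nonempty $A\subseteq\Omega$. The ratio at $x$ of the density of $(x_i\nu)*(x_j\nu)$ to that of $x_ix_j\nu$ is
$$I=c_\theta\int_{(0,1)^J}v_i(1-v_j)\prod_{C\ne\Omega}\Big(\frac{H_C}{H_{\mathscr P(C)}}\Big)^{\theta_C}\prod_k\frac{dv_k}{v_k(1-v_k)}. \tag{14}$$
The function $(x',x'')\mapsto x'x''/(x'+x'')$ of two positive variables is increasing, concave and homogeneous of degree one. Hence $\sum_{C\in\mathfrak C_A}H_C\le H_A$.

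Choose $l\in\{i,j\}$ with $x_l=\min(x_i,x_j)$. Then $H_\Omega\ge H_{\{i,j\}}\ge v_i(1-v_j)x_l/2$, including when $i=j$. So
$$v_i(1-v_j)\le\min(1,2H_\Omega/x_l). \tag{15}$$

*General trees.* Put $n_A=\lfloor\log H_A\rfloor$ for every node, and $d_C=n_{\mathscr P(C)}-n_C\ge0$. Partition $(0,1)^J$ into cells according to $n_\Omega$ and $(d_C)$.

On a cell, each $v_k(1-v_k)=H_{\{k\}}/x_k$ is determined up to a factor $e$. The cell therefore has measure at most $7^J$ for $\prod_k dv_k/(v_k(1-v_k))$. Moreover,
$$e^{-d_C-1}\le H_C/H_{\mathscr P(C)}\le e^{1-d_C}.$$
Thus a nonempty cell satisfies $\sum_{C\in\mathfrak C_A}e^{-d_C}\le e$ for every $A\in\mathfrak I$.

Since $H_{\{l\}}\le x_l$, we have $n_\Omega\le\log x_l+\sum_Cd_C$. For fixed $(d_C)$, the suprema of the bound (15) over the cells therefore sum to at most $K\sum_C(1+d_C)$. Multiply the contribution of each nonempty cell by
$$\exp\sum_{A\in\mathfrak I}t_A\Big(e-\sum_{C\in\mathfrak C_A}e^{-d_C}\Big)\ge1.$$
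As $\sum_At_A\le2bJ$, we obtain
$$I\le K^Jc_\theta\sum_{(d_C)}\Big[\sum_{C\ne\Omega}(1+d_C)\Big]\prod_{C\ne\Omega}\exp\big(-\theta_Cd_C-t_{\mathscr P(C)}e^{-d_C}\big).$$
For $\theta\in[1/b,b]$ and $t\in[1/b,bJ]$, centering $d$ at $\log t$ shows that
$$\sum_{d\ge0}e^{-\theta d-te^{-d}}\le Kt^{-\theta},\qquad\sum_{d\ge0}(1+d)\,e^{-\theta d-te^{-d}}\le Kt^{-\theta}\log J .$$
Hence $I\le K^Jc_\theta\prod_At_A^{-t_A}$. This is at most $K^J$, because $\Gamma(t)\le Kt^t$ for $t\ge1/b$.

*A single split.* By homogeneity, assume $|x|=1$. Let $S_k$ be independent, with densities proportional to $(1-s^2)^{\theta_k-1}$ on $(-1,1)$. Put
$$S=\sum_kx_kS_k,\qquad W=1-S^2,\qquad\Pi=\prod_k(tx_k/\theta_k)^{\theta_k}.$$
Substituting $v_k=(1+S_k)/2$ in (14) gives $H_\Omega=W/4$. With (15), we get
$$I\le\Gamma(t)(e/t)^t\;\mathcal R\;\Pi\;\mathrm E\big[\min(1,W/x_l)\,W^{-t}\big]. \tag{16}$$
The factor $\Gamma(t)(e/t)^t$ is $O(1)$.

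To bound the lower tail of $W$, let $\varphi_k(z)=\log\mathrm E[e^{zS_k}]$. Integration by parts gives
$$2\theta_k\mathrm E[S_ke^{zS_k}]=z\,\mathrm E[(1-S_k^2)e^{zS_k}].$$
By Jensen's inequality, $2\theta_k\varphi_k'\le z(1-\varphi_k'^2)$ for $z\ge0$. So $\varphi'_k(z)\le\sigma_k(z)$, where $\sigma_k(z)$ is the root in $[0,1)$ of $2\theta_k\sigma=z(1-\sigma^2)$. This is a Bessel ratio bound of the type given by Amos (1974). Integrating it yields
$$\varphi_k(z)\le z\sigma_k(z)+\theta_k\log\big(1-\sigma_k(z)^2\big).$$

Given $w=1-s^2\in(0,1]$ with $s\ge0$, choose $z\ge0$ such that the numbers $s_k=\sigma_k(zx_k)$ satisfy $\sum_kx_ks_k=s$. Symmetry and Chernoff's bound give
$$\mathbb P(W\le w)\le2\prod_k(1-s_k^2)^{\theta_k}.$$
Put $u_k=tx_k(1-s_k^2)/(\theta_kw)$. By convexity of the square, $\sum_k\theta_ku_k\le t$. Since $ue^{1-u}\le\min(1,eu)$,
$$\Pi\,w^{-t}\,\mathbb P(W\le w)\le2\prod_ku_k^{\theta_k}\le2\prod_k(u_ke^{1-u_k})^{\theta_k}\le2\min\big(1,(ebtx_l/w)^{1/b}\big).$$
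Split the expectation in (16) at the points $w_r=e^{-r/t}$, $r\ge0$. This gives
$$I\le K\mathcal R\sum_{r\ge0}\min(1,w_r/x_l)\,\min\big(1,(ebtx_l/w_r)^{1/b}\big).$$
There are $O(J\log J)$ terms with $x_l\le w_r\le ebtx_l$. The others are bounded by two geometric series with sum $O(J)$. Hence $I\le KJ^2\mathcal R$. ∎

### Proof of Theorem 6

We have $bJ_A\le(2b)^{J_A-1}$ and $\sum_{A\in\mathfrak I}(J_A-1)=J-1$, so $\Delta\le(2b)^{J-1}$. Proposition 5, applied with $2b$ in place of $b$, gives $\Lambda(\theta')\le K^J$. Proposition 4 now gives the quantitative statement. The first statement follows, since any choice of parameters lies in $[1/b,b]$ for some $b$. ∎

### Proof of Theorem 7

*Case 1.* We claim that, for each node $A$, the vector $(D_j/D_A)_{j\in A}$ is a deterministic linear image of the vector of proportions of a tree having only Dirichlet-multinomial splits. A tree reduced to one leaf, with proportion $1$, is allowed. The proof is by induction from the leaves.

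- If $A$ is not random, the vector is constant, and the one-leaf tree will do.
- If $A$ is multinomial with one random child, use the tree associated with that child. The remaining coordinates are constants, hence multiples of the sum of its proportions.
- If $A$ is Dirichlet-multinomial, attach the trees associated with its children to a root having the parameters of $A$.

Taking $A=\Omega$ shows that $X$ is a linear image of $G\tilde D$, where $\tilde D$ comes from such a tree. If this tree has one leaf, then $G\tilde D=G$ is infinitely divisible. Otherwise, $G\tilde D$ is infinitely divisible for small $\alpha$ by Theorem 6 and Proposition 1. The same then holds for $X$, and hence for $Y$.

*Case 2.* Let $A$ be a multinomial node with two random children. In each of them, a highest Dirichlet-multinomial node can serve as $S_r$. Choose a child $C_r$ of $S_r$, and put $W_r=B_{C_r}$ and $T=X_A$. The variables $T,W_1,W_2$ are independent, $W_r$ is $\mathrm{Beta}(\theta_{C_r},t_{S_r}-\theta_{C_r})$, and $\mathbb P(2\le T\le3)>0$. Each $X_{S_r}$ is a constant multiple of $T$, so
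$$Z=(Z_0,Z_1,Z_2)=(T,TW_1,TW_2)$$
is a linear image of $X$.

Suppose that $Y$ is infinitely divisible. By Proposition 1, we can write $Z=Z'+Z''$ with $Z'$ and $Z''$ independent and identically distributed. A linear form that is almost surely nonnegative at $Z$ is also almost surely nonnegative at $Z'$. Hence $0\le Z'_r\le Z'_0$. For $0<\epsilon\le1/6$, let
$$E_0=\{1\le z_0\le3,\ \ 0\le z_r\le3\epsilon\ \text{ for }r=1,2\},$$
$$E_1=\{1\le z_0\le3,\ \ 0\le z_0-z_r\le3\epsilon\ \text{ for }r=1,2\}.$$
If $2\le T\le3$ and $W_1,W_2\le\epsilon$, then one of the two summands lies in $E_0$. If $2\le T\le3$ and $W_1,W_2\ge1-\epsilon$, then one of them lies in $E_1$. So there is $c>0$, independent of $\epsilon$, such that
$$\mathbb P(Z'\in E_0)\ge c\,\epsilon^{\theta_{C_1}+\theta_{C_2}},\qquad\mathbb P(Z''\in E_1)\ge c\,\epsilon^{t_{S_1}+t_{S_2}-\theta_{C_1}-\theta_{C_2}}.$$
When both events occur, $W_1$ and $W_2$ lie in $[1/12,11/12]$ and $|W_1-W_2|\le3\epsilon$. The beta densities are bounded on that interval, so this has probability at most $c'\epsilon$, with $c'$ independent of $\epsilon$. By independence of $Z'$ and $Z''$,
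$$c^2\epsilon^{t_{S_1}+t_{S_2}}\le c'\epsilon.$$
Letting $\epsilon\to0$ gives $t_{S_1}+t_{S_2}\ge1$. ∎
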